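\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\RanAPI}{RandomAPI}
\DeclareMathOperator{\VarAPI}{VariationAPI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Effective Rank in Private Evolution:\\ Trading Private Samples for Generator Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
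Private Evolution (PE) builds differentially private synthetic data from the samples of a generative model. McMillan, Talwar and Zhou showed that, for a generator of doubling dimension $k$ and effective rank $\lambda$, PE has Wasserstein error $\tilde O(\lambda^{1+1/(2k)}(\eps n)^{-1/k})$. It uses about $\sqrt\lambda\,\eps n$ generator calls. We give an algorithm with error $\tilde O(\sqrt\lambda\,(\eps n)^{-1/k})$ at the same budget, assuming only the one-step contraction that their hypotheses imply. More generally, for $1\le q\le\lambda^k$, a budget of $q\eps n$ calls gives error $\tilde O((\lambda^k/q)^{1/(2k-1)}(\eps n)^{-1/k})$. For contracting generators this entire trade-off is nearly optimal. Up to logarithms, the same expression with $2k$ in place of $2k-1$ is a lower bound for all algorithms that use only generated points and keep their generator calls private.
\end{abstract}

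\section{Introduction}

A differentially private (DP) synthetic dataset can be shared and analyzed repeatedly at no further cost in privacy. Private Evolution (PE), due to Lin et al.~\cite{LGK24}, produces one using only sampling access to a foundation model. It repeatedly asks a $\VarAPI$ for variations of its current synthetic points and lets the private records vote on which to keep. The method therefore consumes two resources: private records and calls to the generator.

Gonz\'alez, Fanti and Ramdas~\cite{GFR25} proved that PE converges in the Wasserstein distance $W_1$, at a rate governed by the ambient dimension. McMillan, Talwar and Zhou~\cite{MTZ26} replaced the ambient dimension by two parameters of the generator. One is the doubling dimension $k$ of its support. The other is an effective rank $\lambda$, which measures how little of its variance may point toward a record. On $n$ records their main theorem gives error
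\begin{equation}\label{eq:mtz}
\tilde O\big(\lambda^{1+\frac1{2k}}(\eps n)^{-\frac1k}\big),
\end{equation}
and their algorithm makes $\tilde\Theta(\sqrt\lambda\,\eps n)$ calls. (Throughout the introduction, $\delta$ is inverse polynomial in $n$.)

The factor $\lambda$ is expensive, because it is raised to the power $k$ when we solve for $n$. We ask how much of it is necessary. The answer depends on the number of calls, and we determine it almost exactly. Our first result is an algorithm for every budget of at least $\eps n$ calls.

\begin{theorem}[Informal; see Theorem~\ref{thm:upper}]
Suppose the generator has doubling dimension $k\ge2$ and effective rank $\lambda$, and let $1\le q\le\lambda^k$. Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP, makes at most $q\eps n$ calls, and has expected $W_1$-error
\[
\tilde O\Big(\big(\lambda^k/q\big)^{\frac1{2k-1}}(\eps n)^{-\frac1k}\Big).
\]
At the budget $q=\sqrt\lambda$ of~\cite{MTZ26}, this is $\tilde O(\sqrt\lambda\,(\eps n)^{-1/k})$.
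\end{theorem}

Ignoring logarithms in the error, the sample size for error $\alpha$ at this budget drops from $\lambda^{k+1/2}\alpha^{-k}/\eps$ to $\lambda^{k/2}\alpha^{-k}/\eps$. The gain comes from a different algorithm. Before calling the $\VarAPI$, we release noisy copies of the records, which we call \emph{beacons}. A beacon may be very far from the data, yet it can accurately compare two nearby candidates. The evolution is guided by the beacons and never consults the data again.

Both our analysis and that of~\cite{MTZ26} use the effective rank through a single consequence. With constant probability, a variation at the right scale reduces the squared distance to a record by a factor $1-\Omega(1/\lambda)$. We call such a generator \emph{contracting}. Our second result shows that little more can be obtained from this property.

\begin{theorem}[Informal; see Theorem~\ref{thm:lower}]
Let $1\le q\le\lambda^k$, with $\lambda$ at least logarithmic in $q\eps n$. Consider any algorithm that uses only generated points, makes at most $q\eps n$ calls, and keeps its calls and output $(\eps,\delta)$-DP. On some contracting generator of doubling dimension at most $k$, its expected $W_1$-error is
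\[
\tilde\Omega\Big(\min\Big\{1,\ \big(\lambda^k/q\big)^{\frac1{2k}}(\eps n)^{-\frac1k}\Big\}\Big).
\]
\end{theorem}

Apart from logarithms, the two bounds differ by at most $\lambda^{1/(4k-2)}$, which is a constant once $k\ge\log\lambda$. The table shows the factor multiplying $(\eps n)^{-1/k}$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Calls & \cite{MTZ26} & Our upper bound & Our lower bound\\
\midrule
$\sqrt\lambda\,\eps n$ & $\lambda^{1+1/(2k)}$ & $\lambda^{1/2}$ & $\lambda^{1/2-1/(4k)}$\\
$q\eps n$ & -- & $(\lambda^k/q)^{1/(2k-1)}$ & $(\lambda^k/q)^{1/(2k)}$\\
$\lambda^k\eps n$ & -- & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Our contributions are as follows.
\begin{itemize}[noitemsep]
\item We improve \eqref{eq:mtz} by a factor $\lambda^{1/2+1/(2k)}$ without using more calls, and extend the bound to a trade-off between records and calls.
\item We prove a nearly matching lower bound for contracting generators. To our knowledge it is the first lower bound on the number of calls in this model.
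\item We show that even for Gaussian generators meeting the reachability definition of~\cite{MTZ26} exactly, the product of the two resources must be $(\lambda/k)^{\Omega(k)}$ (Proposition~\ref{prop:gauss}).
\end{itemize}

\section{Preliminaries}

Appendix~\ref{app:dp} collects the privacy facts that we use, Appendix~\ref{app:related} discusses earlier work and the origin of our tools, and Appendix~\ref{app:notation} fixes notation.

\subsection{Private Evolution Framework}

Records and generated samples are identified with their embeddings, which lie in a set $\Omega\subseteq\R^d$ with the Euclidean metric. The dataset is $D\in\Omega^n$. An algorithm receives $D$ and the numerical parameters, but no description of $\Omega$. It may call $\RanAPI$, which returns a point of $\Omega$. It may also call $\VarAPI(y,s^2)$, which returns a random variation of $y$ at scale $s^2$, again in $\Omega$. Every call uses fresh randomness, and we count only calls to the $\VarAPI$.

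\begin{definition}\label{def:model}
An algorithm is \emph{generator-based} if every point that it passes to the $\VarAPI$, and every point of its output, was returned by an earlier API call. It is \emph{$(\eps,\delta)$-private} if, for every generator, the transcript consisting of its calls, their responses and its output is $(\eps,\delta)$-DP.
\end{definition}

The first requirement reflects that the generator handles texts or images, which cannot in general be recovered from an arbitrary vector. The second protects the data from whoever runs the generator. The algorithms of~\cite{LGK24,XLB24,GFR25,MTZ26} meet both.

\section{Beacon-Guided Evolution under Low Effective Rank \& Doubling Dimension}

We first state our two assumptions and compare them with those of~\cite{MTZ26}.

\paragraph{Assumption~\ref{asm:dim}: Low Doubling Dimension.}
A metric space has doubling dimension at most $k$ when each of its balls can be covered by $2^k$ balls of half the radius.

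\begin{assumption}\label{asm:dim}
$\Omega$ has doubling dimension at most $k$, and $D\cup\{y_0\}$ has diameter at most $1$ for every output $y_0$ of $\RanAPI$.
\end{assumption}

This includes the diameter-one domains of~\cite{MTZ26}, and it also allows $\Omega$ to be unbounded.

\paragraph{Assumption~\ref{asm:con}: Contraction.}
The generator must be able to move toward the data.

\begin{assumption}\label{asm:con}
There is $\gamma\in(0,\frac12]$ such that for all $x\in D$, $y\in\Omega\setminus\{x\}$ and $s^2\in[\frac{\gamma}{16}\norm{x-y}^2,\frac\gamma8\norm{x-y}^2]$,
\[
\Pr_{Z\sim\VarAPI(y,s^2)}\big[\norm{Z-x}^2\le(1-\gamma)\norm{x-y}^2\big]\ge\tfrac14 .
\]
\end{assumption}

In~\cite{MTZ26}, a variation has $\E Z=y$ and $\E\norm{Z-y}^2=s^2$. The record $x$ is called \emph{reachable with effective rank $\lambda$} if $U=\ip{Z-y,x-y}$ satisfies
\begin{equation}\label{eq:reach}
\Var U\ge s^2\norm{x-y}^2/\lambda
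\qquad\text{and}\qquad
\Pr\big[U\ge\sqrt{c\Var U}\big]\ge\tfrac13
\end{equation}
for an absolute constant $c\in(0,2]$. These conditions imply contraction with
\[
\gamma=c/(25\lambda).
\]
This is~\cite[Lemma E.2]{MTZ26}. Indeed, by Markov's inequality, with probability at least $\frac13-\frac1{12}$ we have $\norm{Z-x}^2\le\norm{x-y}^2-2s\sqrt{c/\lambda}\,\norm{x-y}+12s^2$, and it remains to substitute the range of $s^2$. Assumption~\ref{asm:con} itself imposes no moment conditions.\footnote{This matters on bounded domains, where the moment conditions cannot hold at every point. Iterating the API at a fixed scale would give a bounded martingale with unbounded variance.}

Reachability is required in~\cite{MTZ26} only at a current synthetic point nearest to $x$. Likewise, our upper bound uses contraction only when $y$ is nearest to $x$ in the current population $S$ of Algorithm~\ref{alg:evolve}. We state it for all $y$ so that it does not refer to a particular algorithm.

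\paragraph{The Algorithm.}
A \emph{Gaussian hash of width $\sigma$} is a random map $h$, independent of the data, such that for all $x,x'\in\R^d$,
\begin{equation}\label{eq:hash}
h(x)\sim\mathcal N(x,\sigma^2I_d)
\qquad\text{and}\qquad
\Pr[h(x)\ne h(x')]\le\norm{x-x'}/\sigma .
\end{equation}
A known Poisson coupling provides one (Lemma~\ref{lem:hash}). Given a budget of $q\eps n$ calls and a sufficiently large absolute constant $C_0$, we set
\begin{equation}\label{eq:params}
\begin{gathered}
J_0=\lceil\log_2n\rceil,\qquad b=\frac{2J_0}\eps,\qquad \tau=b\log\Big(1+\frac{2J_0}\delta\Big),\qquad \Delta=\Big(\frac\tau n\Big)^{1/k},\\
\kappa=\max\big\{1,(\gamma^kq)^{-\frac1{2k-1}}\big\},\qquad B=C_0\sqrt{\log n+k\log(1/\gamma)},\\
P=225\,\kappa\Big(\frac8{\kappa\gamma}\Big)^k,\qquad p=\lceil4\log(nJ_0P)\rceil,\qquad m=\Big\lfloor\frac{\eps n}{1350\,pJ_0(8\kappa)^k}\Big\rfloor .
\end{gathered}
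\end{equation}
Below, ``noise'' means a fresh variable with density proportional to $e^{-|t|/b}$ on $[-\tau,\tau]$.

\begin{algorithm}[ht]
\caption{Beacon-Guided Evolution}\label{alg:main}
\begin{enumerate}[itemsep=2pt]
\item Draw $y_0$ from $\RanAPI$. If $\Delta>\frac12$ or $m=0$, output $\{y_0\}$.
\item Mark all records active. For $j=1,\dots,J:=\lfloor\log_2(1/\Delta)\rfloor$:
\begin{enumerate}[noitemsep]
\item Draw a Gaussian hash $h_j$ of width $\sigma_j=64\cdot2^j\Delta$. Each active record $x$ votes for $h_j(x)$.
\item Add noise to every nonzero vote count. Release as a \emph{beacon} each value $z$ whose noisy count exceeds $3\tau$, together with its width $\sigma_z=\sigma_j$.
\item For each new beacon $z$, let $D_z$ be its voters and mark them inactive.
\end{enumerate}
\item For each beacon, release the weight $w_z=|D_z|+\text{noise}$. If there are no beacons, output $\{y_0\}$.
\item Draw beacons $z_1,\dots,z_m$ independently, with probabilities proportional to their weights. Output $Y=(Y_1,\dots,Y_m)$, where $Y_i=\textsc{Evolve}(z_i,\sigma_{z_i})$.
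\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Evolve}(z,\sigma)$}\label{alg:evolve}
Let $F(v)=\norm{v-z}^2$. Start from $y=y_0$ and $r=1$. While $r\ge128\kappa B\sigma$, run the following \emph{phase}. Then return $y$.
\begin{enumerate}[itemsep=2pt]
\item Set $\eta=\kappa\gamma r$, $\theta=\gamma r^2/32$, $V=\{y\}$ and $S=\varnothing$. Call $v$ \emph{covered} if some $u\in S$ has $\norm{u-v}\le\eta$ and $F(u)\le F(v)+\theta$.
\item While $|S|+1\le P$ and some $v\in V$ is not covered:
\begin{enumerate}[noitemsep]
\item Add $v$ to $S$. For each $i\in\{3,\dots,8\}$, call $\VarAPI(v,2^{-i}\gamma r^2)$ a total of $p$ times.
\item Add to $V$ the variations that lie within distance $2r$ of $y$.
\end{enumerate}
\item Replace $y$ by a minimizer of $F$ over $V$, and halve $r$.
\end{enumerate}
\end{algorithm}

\subsection{Main Theorem}

We write $\mu_D$ and $\mu_Y$ for the empirical distributions of the dataset and the output.

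\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,1)$, $\eps n\ge2$, $k\ge2$ and $q\ge1$. Algorithm~\ref{alg:main} is generator-based and $(\eps,\delta)$-private, and it makes at most $q\eps n$ calls. Under Assumptions~\ref{asm:dim} and~\ref{asm:con},
\[
\E\,W_1(\mu_Y,\mu_D)\le C\log^3\Big(\frac n\gamma\Big)\cdot\max\Big\{1,(\gamma^kq)^{-\frac1{2k-1}}\Big\}\cdot\Big(\frac{\log(2/\delta)}{\eps n}\Big)^{\frac1k},
\]
where $C$ is an absolute constant.
\end{theorem}

For $\gamma=c/(25\lambda)$ and $q=\sqrt\lambda$, the middle factor is at most $(25/c)^{2/3}\sqrt\lambda$. As in~\cite[Theorem 3.4]{MTZ26}, the ambient dimension does not appear. Our bound has $\log^{1/k}(1/\delta)$ where theirs has $\log^{1/(2k)}(1/\delta)$, a difference absorbed by the other logarithms when $\delta\ge n^{-O(1)}$. The number of rounds of access to the private data also falls, from order $\lambda\log(\eps n)$ to $O(\log n)$.

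\subsection{Proof Outline}

The full proof is in Appendix~\ref{app:upper}. Here we ignore logarithms in the error.

Suppose a record $x$ is at distance $r$ from the population. One generation gains $\gamma r^2$ in squared distance. To keep the population small, we must then replace some candidates by nearby ones. A replacement at distance $\eta$ can lose $r\eta$, so progress is assured only when $\eta\lesssim\gamma r$. With $\eta\approx\Delta\approx(\eps n)^{-1/k}$, the argument stops at $r\approx\Delta/\gamma$. This accounts for the factor $\lambda$ in~\eqref{eq:mtz}.

A beacon $z=x+\Delta g$, with $g$ standard Gaussian, makes the loss second order. Although $\norm{z-x}\approx\Delta\sqrt d$, we have
\[
\big(\norm{u-z}^2-\norm{v-z}^2\big)-\big(\norm{u-x}^2-\norm{v-x}^2\big)=-2\Delta\ip{g,u-v}.
\]
By chaining, the right side has size about $\Delta\norm{u-v}$, uniformly over the relevant part of $\Omega$. If we discard a candidate only in favor of a neighbor that the beacon rates about as highly, we lose $\Delta\eta$ in place of $r\eta$. It is therefore enough that $\Delta\eta\lesssim\gamma r^2$.

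To reach $r=\kappa\Delta$ we can take $\eta=\kappa\gamma r$. A ball of radius $r$ has $(\kappa\gamma)^{-k}$ cells of this size, and the representative of a cell can improve only $O(\kappa)$ times. An output of accuracy $\kappa\Delta$ needs $\eps n/\kappa^k$ points. The total is $\eps n\,\gamma^{-k}\kappa^{1-2k}$ calls, which is the stated trade-off.

\section{Lower Bounds via Hidden Routes}

The search above explores many cells because a private algorithm cannot see the records below resolution $\Delta$. We now show that a generator can force this exploration.

\paragraph{Setting.}
We consider every algorithm allowed by Definition~\ref{def:model}. It may access $D$ in any private manner, with unlimited adaptivity and computation.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ be an integer, $\eps\in(0,1)$, $\eps n\ge2^k$, $\delta\le1/(100n)$ and $q\ge1$. Put $Q=q\eps n$ and $H=\lceil\log_2Q\rceil$, and let $0<\gamma\le10^{-4}/H$. For every $(\eps,\delta)$-private generator-based algorithm making at most $Q$ calls, there are a finite Euclidean set $\Omega$ of diameter at most $1$, a generator and a dataset satisfying Assumptions~\ref{asm:dim} and~\ref{asm:con} on which
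\[
\E\,W_1(\mu_Y,\mu_D)\ge c_0\min\Big\{1,\ \max\big\{1,H^{-5/4}(\gamma^kq)^{-\frac1{2k}}\big\}(\eps n)^{-\frac1k}\Big\}.
\]
Here $c_0>0$ is an absolute constant.
\end{theorem}

\paragraph{Analysis.}
The proof is in Appendix~\ref{app:lower}. We divide the data into clusters, each of which can be entered only through a random maze. Every data point has its own route through the maze. A perturbation of the point, of norm at most about $\Delta$, makes the distance to it decrease along the route. If the maze has spacing $\eta$, each step gains about $\Delta\eta$, which is the same product as in the upper bound. Each route belongs to only $O(1/\eps)$ records, so privacy prevents the algorithm from reading it off the data. A counting argument then shows that finding any route requires exploring the maze almost exhaustively, even though there are many routes.

The generators in Theorem~\ref{thm:lower} contract, but they do not satisfy the moment conditions of~\cite{MTZ26}. For that narrower class we prove a weaker bound in Appendix~\ref{app:gauss}.

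\begin{proposition}\label{prop:gauss}
Let $\Omega=\R^{p+1}$ with $p\ge1$, and let $\lambda\ge2p$, $\eps\in(0,1)$, $\eps n\ge1$ and $\delta\le1/(100n)$. Suppose an $(\eps,\delta)$-private generator-based algorithm makes at most $Q$ calls, where
\[
\eps n\cdot Q\le\tfrac1{40}\big(\lambda/2p\big)^{p/2}.
\]
Then it has expected $W_1$-error at least $\frac14$ on an instance satisfying Assumption~\ref{asm:dim} with $k=O(p)$. In this instance every variation is Gaussian with $\E Z=y$ and $\E\norm{Z-y}^2=s^2$, and \eqref{eq:reach} holds with $c=\frac16$ for all $x\in D$, $y\ne x$ and $s>0$.
\end{proposition}

We leave open the exact trade-off in this narrower class, as well as the gap between $2k-1$ and $2k$.

\appendix

\section{Differential Privacy Preliminaries}\label{app:dp}

A mechanism $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing by the replacement of one record. The parameters add under adaptive composition and are preserved by post-processing~\cite{DR14}. Iterating the definition shows that if $D,D'$ differ in $t\le2/\eps$ records, then
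\begin{equation}\label{eq:group}
\Pr[\mathcal A(D)\in E]\le e^2\Pr[\mathcal A(D')\in E]+e^2t\delta .
\end{equation}
By integration, the same inequality holds for expectations of $[0,1]$-valued functions.

Our noise is the truncated Laplace noise of~\cite{GDGK20}. Adding it to a count of sensitivity one is $(\frac\eps{2J_0},\frac\delta{2J_0})$-DP. Indeed, its density is at most $e^{1/b}$ times a unit shift of itself, except on an end interval of mass $\frac{e^{1/b}-1}{2(e^{\tau/b}-1)}\le\frac\delta{2J_0}$.

\section{Related Works}\label{app:related}

\paragraph{DP Synthetic Data.}
On a known $d$-dimensional cube with $d\ge2$, the optimal private $W_1$-rate is $(\eps n)^{-1/d}$~\cite{BSV24,HVZ23}. The recent works~\cite{He26,ZAYA26} replace $d$ in the exponent by an intrinsic dimension of the data. These mechanisms use no generator, may output arbitrary vectors, and have bounds that still involve $d$. The term $(\eps n)^{-1/k}$ in Theorem~\ref{thm:lower} is the familiar one from this literature. What is new is the term involving $\gamma$ and $q$.

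\paragraph{Private Evolution.}
PE was introduced for images in~\cite{LGK24} and adapted to text in~\cite{XLB24}. The analysis through contraction in $W_1$ is due to~\cite{GFR25}. The closest work is~\cite{MTZ26}, from which we take the model, the two notions of dimension and the contraction lemma. That paper also proposes geometry-aware selection, which it analyzes for well-separated clusters.

\paragraph{Tools.}
The Gaussian hash is an instance of the Poisson coupling of~\cite{AS19,LA19}. Thresholded private histograms go back to~\cite{KKMN09}. Private selection has been combined with correlated sampling in~\cite{GKM21,BGH23}, and with locality-sensitive hashing in~\cite{NS18,KS18}. Keeping a good candidate in every region is the idea of MAP-Elites~\cite{MC15}. The multiscale bound on $W_1$ follows~\cite{Dud69}. Our hard domain is a metric composition in the sense of~\cite{BLMN05}, and hiding a descending path is a classical method for local search lower bounds~\cite{Ald83}.

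\section{Notation}\label{app:notation}

$\Ball(o,R)$ is the set of points of $\Omega$ within distance $R$ of $o$, and $\mu_X$ is the empirical distribution of a multiset $X$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. The parameters in~\eqref{eq:params} belong to the upper bound, and their letters are reused in the lower bounds.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We condition on $y_0$. Until the last subsection we assume $\Delta\le\frac12$ and $m\ge1$. Since $\tau>2$, this gives
\[
k\le k\log_2(1/\Delta)\le\log_2n,\qquad J+1\le J_0 .
\]
We also have $1\le\kappa\le1/\gamma$, because $q\ge1$. Applying the doubling property $\max\{0,\lceil\log_2(2R/r)\rceil\}$ times shows that, for $o\in\Omega$ and $0<r\le4R$,
\begin{equation}\label{eq:cover}
\Ball(o,R)\text{ splits into at most }(4R/r)^k\text{ sets of diameter at most }r .
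\end{equation}

\subsection{Releasing the Beacons}

\begin{lemma}[\cite{AS19,LA19}]\label{lem:hash}
A Gaussian hash exists for every width $\sigma>0$.
\end{lemma}

\begin{proof}
Let $G_x\subset\R^d\times[0,\infty)$ be the region under the density of $\mathcal N(x,\sigma^2I_d)$. It has volume one. Take a unit-intensity Poisson process of triples $(z,u,t)\in\R^d\times[0,\infty)^2$. Let $h(x)$ be the coordinate $z$ of the triple with least $t$ among those with $(z,u)\in G_x$. That pair is uniform on $G_x$, so $h(x)$ has the required law.

We have $h(x)=h(x')$ unless the first arrival in $G_x\cup G_{x'}$ lies in the symmetric difference. The probability of this is at most twice the total variation distance between the two Gaussians. By Pinsker's inequality, it is at most $\norm{x-x'}/\sigma$.
\end{proof}

The values on $D$ can be sampled efficiently. Superpose $n$ independent unit-rate processes, one on each $G_x$, and keep each arrival with probability inverse to the number of these regions containing it. Every region is hit after $O(n\log n)$ arrivals in expectation.

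\begin{lemma}\label{lem:priv}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-private.
\end{lemma}

\begin{proof}
Fix neighboring datasets and condition on the hashes. Given the earlier releases, whether a record is active, and how it votes, depend on that record alone. So in each round the two histograms differ in at most two counts, each by one. A count of zero would never pass the threshold. We may therefore regard noise as added to every value that receives a vote under either dataset. By Appendix~\ref{app:dp}, each round is $(\eps/J_0,\delta/J_0)$-DP, and so is the release of the weights. There are $J+1\le J_0$ releases, and the rest of the transcript is obtained from them by post-processing.
\end{proof}

Let $n_j$ be the number of active records after round $j$, with $n_0=n$.

\begin{lemma}\label{lem:peel}
We have $\E n_J\le64\Delta^2n$ and $\E\sum_z|D_z|\sigma_z=O(\Delta n)$. Every beacon satisfies $|D_z|>2\tau$ and $\frac12|D_z|\le w_z\le\frac32|D_z|$.
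\end{lemma}

\begin{proof}
The last sentence holds because the noise is bounded by $\tau$.

Condition on the rounds before $j$. By~\eqref{eq:cover}, the active records split into at most $(2^j\Delta)^{-k}\le4^{-j}n/\tau$ groups of diameter at most $4\cdot2^j\Delta=\sigma_j/16$. The groups of size at most $8\tau$ contain at most $8n4^{-j}$ records in total.

Let $x$ belong to a larger group. By~\eqref{eq:hash}, each member votes differently from $x$ with probability at most $\frac1{16}$. By Markov's inequality, with probability at least $\frac78$, at least half of the group votes with $x$. The count then exceeds $4\tau$, and $x$ becomes inactive. Hence
\[
\E n_j\le\tfrac18\E n_{j-1}+8n4^{-j},
\]
and by induction $\E n_j\le16n4^{-j}$. The first claim follows from $2^{-J}\le2\Delta$. The second follows from $\sum_z|D_z|\sigma_z\le\sum_j\sigma_jn_{j-1}$ by summing a geometric series.
\end{proof}

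\subsection{Comparing Candidates with a Beacon}

We use two standard facts about a standard Gaussian vector $g$~\cite{Ver18}. Let $T$ have diameter at most $R$ and covering numbers $N(T,r)$, and let $G=\sup_{v,v'\in T}\ip{g,v-v'}$. Dudley's inequality gives $\E G=O(\int_0^R\sqrt{\log N(T,r)}\,dr)$. Gaussian concentration gives $\Pr[G>\E G+Ru]\le2e^{-\Omega(u^2)}$.

\begin{lemma}\label{lem:compare}
With probability at least $1-1/n$, for all $x\in D$, $j\le J$ and $v,v'\in\Ball(y_0,4)$,
\begin{equation}\label{eq:good}
|\ip{h_j(x)-x,v-v'}|\le B\sigma_j\max\{\norm{v-v'},\gamma\Delta\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and $j$, so that $g=(h_j(x)-x)/\sigma_j$ is standard Gaussian. For each power of two $t\in[\gamma\Delta,8]$, split $\Ball(y_0,4)$ into at most $(16/t)^k$ sets of diameter at most $t$, and choose a point $o$ in each. Any pair at distance at most $t$ lies in one of the balls $T=\Ball(o,2t)$.

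By~\eqref{eq:cover}, $N(T,r)\le(8t/r)^k$ for $r\le4t$. The supremum $G$ over this ball is therefore $O(t(\sqrt k+u))$, except with probability $2e^{-\Omega(u^2)}$. There are $\exp(O(\log n+k\log(1/\gamma)))$ choices of $(x,j,t,o)$. For $C_0$ large enough, a union bound shows that all these suprema are at most $Bt/2$ with probability at least $1-1/n$. Given $v,v'$, apply this to the least power of two $t\ge\max\{\norm{v-v'},\gamma\Delta\}$.
\end{proof}

\subsection{Contraction via Variations}

A phase at radius $r$ keeps only points within $2r$ of its starting point. Hence all points kept by \textsc{Evolve} lie in $\Ball(y_0,4)$. Every phase has $r\ge2\Delta$, so there are at most $J_0$ phases.

\begin{lemma}\label{lem:evolve}
Fix $x\in D$ and $z=h_j(x)$ satisfying~\eqref{eq:good}. With probability at least $1-1/n$ over the generator, $\textsc{Evolve}(z,\sigma_j)$ returns a point within $128\kappa B\sigma_j$ of $x$.
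\end{lemma}

\begin{proof}
Let $f(v)=\norm{v-x}^2$. The function $F-f$ equals $-2\ip{z-x,\cdot}$ plus a constant. In a phase at radius $r$ we have $2B\sigma_j\le r/(64\kappa)$ and $\gamma\Delta\le\eta\le r$. So \eqref{eq:good} gives, for $v,v'\in V$,
\begin{equation}\label{eq:lip}
|(F-f)(v)-(F-f)(v')|\le
\begin{cases}
\theta&\text{if }\norm{v-v'}\le\eta,\\
r^2/16&\text{in all cases.}
\end{cases}
\end{equation}

Suppose a point $u$ with $r^2/16<f(u)\le r^2$ is added to $S$. One of the six scales lies in $[\gamma f(u)/16,\gamma f(u)/8]$. By Assumption~\ref{asm:con}, except with conditional probability $(3/4)^p\le1/(nJ_0P)$, some variation $v$ of $u$ has
\begin{equation}\label{eq:child}
f(v)\le(1-\gamma)f(u)<f(u)-2\theta .
\end{equation}
There are at most $J_0P$ insertions in all, so with probability at least $1-1/n$ this never fails. On this event we show that a phase starting with $\norm{y-x}\le r$ ends with $\norm{y-x}\le r/2$. Since $\norm{y_0-x}\le1$, the lemma then follows from the stopping rule.

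\emph{The size limit does not interrupt the phase.}
Split $\Ball(y,2r)$ into at most $(8r/\eta)^k$ sets of diameter at most $\eta$. All their points are within $3r$ of $x$, so $f$ varies by at most $6r\eta$ on each set. By~\eqref{eq:lip}, $F$ varies by at most $6r\eta+\theta\le7r\eta$ over the points of $V$ in each set.

A point is inserted only if it is uncovered. Successive insertions from one set therefore decrease $F$ by more than $\theta$. Each set thus supplies at most $1+7r\eta/\theta\le225\kappa$ insertions. Even without the size limit, $|S|$ could never exceed $225\kappa(8/(\kappa\gamma))^k=P$. So every point of $V$ is covered when the loop ends.

\emph{The phase makes progress.}
Let $u$ minimize $f$ over the final $S$. Since $y\in S$, we have $f(u)\le r^2$. Suppose $f(u)>r^2/16$, and take $v$ as in~\eqref{eq:child}. Then $\norm{v-y}\le2r$, so $v\in V$, and $v$ is covered by some $u'\in S$. By~\eqref{eq:lip},
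\[
f(u')\le f(v)+2\theta<f(u),
\]
a contradiction. Hence $f(u)\le r^2/16$. The next starting point $y'$ has $F(y')\le F(u)$. By~\eqref{eq:lip}, $f(y')\le f(u)+r^2/16<r^2/4$.
\end{proof}

\subsection{Private Histogram and Subsampling Error}

For the analysis only, draw $X_i$ uniformly from $D_{z_i}$, independently of everything else given $z_i$ and $D_{z_i}$. If there are no beacons, let every $X_i$ be a fixed record. Write $X=(X_1,\dots,X_m)$.

\begin{lemma}\label{lem:sample}
$\E\,W_1(\mu_X,\mu_D)=O\big((m^{-1/k}+\Delta)\log n\big)$.
\end{lemma}

\begin{proof}
Let $m'=\min\{m,n/\tau\}\ge1$. We first show that every fixed partition of the support of $D$ into $N$ parts satisfies
\begin{equation}\label{eq:part}
\E\sum_A|\mu_X(A)-\mu_D(A)|\le3\sqrt{N/m'}+128\Delta^2 .
\end{equation}
Put $\nu=\frac1n\sum_zw_z\mu_{D_z}$ and $\zeta_z=w_z-|D_z|$. Then
\[
\sum_A|\nu(A)-\mu_D(A)|\le\frac{n_J}n+\frac1n\sum_A\Big|\sum_z\zeta_z\mu_{D_z}(A)\Big|.
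\]
Given the sets $D_z$, the $\zeta_z$ are independent, centered and bounded by $\tau$, and there are at most $n/\tau$ of them. By Cauchy--Schwarz, the last term has expectation at most $\sqrt{N\tau/n}$.

Normalizing $\nu$ at most doubles the left side, since $|1-\nu(\Omega)|$ is bounded by it. Given $\nu$, the $X_i$ are independent samples from the normalized measure, which adds at most $\sqrt{N/m}$ in expectation. If there are no beacons, the sum in~\eqref{eq:part} is at most $2=2n_J/n$. Lemma~\ref{lem:peel} now gives~\eqref{eq:part}.

Let $I=\lfloor\frac1k\log_2m'\rfloor$. By~\eqref{eq:cover}, for $0\le i\le I$ there is a map $\pi_i$ from the support of $D$ to itself that takes at most $2^{ik}$ values and moves each point by at most $4\cdot2^{-i}$. Put $\Pi_i=\pi_i\circ\dots\circ\pi_I$. For a $1$-Lipschitz function $\varphi$, write
\[
\varphi=\varphi\circ\Pi_0+\sum_{i=1}^I(\varphi\circ\Pi_i-\varphi\circ\Pi_{i-1})+(\varphi-\varphi\circ\Pi_I).
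\]
The first term is constant, and the last is bounded by $4\cdot2^{-I}$. The $i$th summand is bounded by $8\cdot2^{-i}$ and is constant on each of the at most $2^{ik}$ fibers of $\Pi_i$. Kantorovich duality and~\eqref{eq:part} give
\[
\E\,W_1(\mu_X,\mu_D)\le8\cdot2^{-I}+\sum_{i=1}^I8\cdot2^{-i}\Big(3\sqrt{2^{ik}/m'}+128\Delta^2\Big).
\]
Since $k\ge2$, we have $2^{-i}\sqrt{2^{ik}/m'}\le(m')^{-1/k}$ for $i\le I$. Also $2^{-I}\le2(m')^{-1/k}$ and $(m')^{-1/k}\le m^{-1/k}+\Delta$. The lemma follows.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm is generator-based by construction and private by Lemma~\ref{lem:priv}. The choice of $\kappa$ gives $\gamma^{-k}\le q\kappa^{2k-1}$, so $P\le225\,q(8\kappa)^k$. The number of calls is thus always at most $m\cdot J_0\cdot P\cdot6p\le q\eps n$.

For accuracy, match $Y_i$ with $X_i$, taking $Y_i=y_0$ if there are no beacons. Always $\norm{Y_i-X_i}\le5$. By Lemma~\ref{lem:peel}, $\Pr[n_J>n/2]\le128\Delta^2$. When $n_J\le n/2$, the mean width of a sampled beacon is
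\[
\frac{\sum_zw_z\sigma_z}{\sum_zw_z}\le\frac6n\sum_z|D_z|\sigma_z ,
\]
and the right side has expectation $O(\Delta)$. The beacon $z_i$ is the hash of $X_i$ in the round when it was released. Lemmas~\ref{lem:compare} and~\ref{lem:evolve} therefore give
\[
\E\norm{Y_i-X_i}\le128\kappa B\cdot O(\Delta)+5(128\Delta^2+2/n)=O(\kappa B\Delta).
\]
Together with Lemma~\ref{lem:sample},
\[
\E\,W_1(\mu_Y,\mu_D)=O\big(\kappa B\Delta+(m^{-1/k}+\Delta)\log n\big).
\]
Let $L=\log(n/\gamma)$. Since $2\le k\le\log_2n$, we have $B=O(L)$ and $pJ_0=O(L^3)$. Consequently
\[
\Delta=O(L)\Big(\frac{\log(2/\delta)}{\eps n}\Big)^{1/k},
\qquad
m^{-1/k}\le8\kappa\Big(\frac{2700\,pJ_0}{\eps n}\Big)^{1/k}=O\big(\kappa L^{3/2}(\eps n)^{-1/k}\big),
\]
which proves the bound.

It remains to treat the early exit, which is private and has error at most $1$. The estimate for $\Delta$ holds for all $k\ge2$, so the claimed bound is $\Omega(1)$ when $\Delta>\frac12$. If $\Delta\le\frac12$ and $m=0$, then $8\kappa(1350\,pJ_0/(\eps n))^{1/k}>1$, and the claimed bound is again $\Omega(1)$.
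\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The hypotheses give $H\ge k\ge2$. Set
\[
\beta=\frac k{100H},\qquad\xi=\frac{10^{-4}}H,\qquad A=\Big\lceil\frac{\log_2(\eps n)}k\Big\rceil,\qquad A'=1+\Big\lceil\frac{\log_2(160HQ)}k\Big\rceil .
\]
Then $\gamma\le\xi\le\beta\le\frac1{100}$, and
\begin{equation}\label{eq:sizes}
\eps n\le2^{kA}\le2^k\eps n\le2^{2H},\qquad 2^{kA'}\ge160H\max\{Q,2^{kA}\}.
\end{equation}
Define $R_j=\frac12\big(\frac{1-2\beta}{4(1+\beta)}\big)^{j/2}$ and $\Gamma_j=2R_{j-1}^2$. Since $A'=O(H/k)=O(1/\beta)$, we have $R_j=\Theta(2^{-j})$ for $0\le j\le A'+1$.

\subsection{A Navigable Domain}

Points will be indexed by a finite family of words over $\Lambda=\{0,\dots,2^k-1\}$, none a prefix of another. The \emph{level} of two distinct words is the first position at which they differ. We will ensure that
\begin{equation}\label{eq:levels}
\text{two points at level $j$ have squared distance in }[(1-2\beta)\Gamma_j,(1+\beta)\Gamma_j].
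\end{equation}

\begin{lemma}\label{lem:doubling}
A set satisfying~\eqref{eq:levels} has diameter at most $1$ and doubling dimension at most $k$.
\end{lemma}

\begin{proof}
The diameter bound follows from $\Gamma_1=\frac12$. Take a ball of radius $R$ with at least two points, and let $j$ be the least level between its center and another of its points. Then $R^2\ge(1-2\beta)\Gamma_j$, and all words in the ball agree before position $j$. Split them by their $j$th letter. Each of the at most $2^k$ parts has squared diameter at most $(1+\beta)\Gamma_{j+1}=(1-2\beta)\Gamma_j/4\le R^2/4$.
\end{proof}

For a pair at level $j$, Assumption~\ref{asm:con} concerns only scales $s^2$ in
\[
I_j=\big[\gamma(1-2\beta)\Gamma_j/16,\ \gamma(1+\beta)\Gamma_j/8\big].
\]
These intervals are disjoint, so we can define a generator separately on each. In all cases left unspecified, it returns its input.

Make $\Lambda$ a tree by joining each $i\ge1$ to $\lfloor i/2\rfloor$. The degrees are at most $3$ and the diameter is at most $2k$. Choose unit vectors $\phi(i)$ with
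\[
\ip{\phi(i),\phi(i')}=\beta e^{-\dist(i,i')/k}\qquad(i\ne i').
\]
They exist for the following reason. Tree distance is the squared Euclidean distance between indicator vectors of paths from the root. So $e^{-\dist/k}$ is a Gaussian kernel, and $(1-\beta)I+\beta e^{-\dist/k}$ is positive semidefinite.

For each word $w$ of length at most $A'+1$, take a copy $\phi_w$ of this system in its own subspace, and a further unit vector $g_w$. All these subspaces and further vectors are mutually orthogonal. Define
\[
\psi(u)=\sum_{j=1}^{|u|}\sqrt{R_{j-1}^2-R_j^2}\;\phi_{u_1\cdots u_{j-1}}(u_j)+R_{|u|}\,g_u .
\]
For $u,v$ at level $j$, the terms before position $j$ cancel. The terms after it form two orthogonal vectors of norm $R_j$. Hence
\begin{equation}\label{eq:psi}
\norm{\psi(u)-\psi(v)}^2=\Gamma_j-2(R_{j-1}^2-R_j^2)\ip{\phi(u_j),\phi(v_j)}\in[(1-\beta)\Gamma_j,\Gamma_j].
\end{equation}

\begin{lemma}\label{lem:nav}
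Let $u,v$ have level $j$. Let $v'$ be a word of the family that agrees with $v$ before position $j$, and whose $j$th letter is the neighbor of $v_j$ in the direction of $u_j$. Then
\[
\norm{\psi(u)-\psi(v')}^2\le\norm{\psi(u)-\psi(v)}^2-10\xi\Gamma_j .
\]
\end{lemma}

\begin{proof}
If $v'_j=u_j$, the left side is at most $\Gamma_j/4$, which suffices. Otherwise the inner product in~\eqref{eq:psi} grows by at least $\beta e^{-2}/k$. Its coefficient is at least $\frac34\Gamma_j$, and $\frac34\beta e^{-2}/k\ge10\xi$.
\end{proof}

This domain already gives the term that does not depend on the budget.

\begin{lemma}\label{lem:base}
On some instance as in Theorem~\ref{thm:lower}, the expected error is $\Omega((\eps n)^{-1/k})$.
\end{lemma}

\begin{proof}
Let $\Omega=\psi(\Lambda^{A+1})$, and let $\RanAPI$ return a fixed point. At a scale in $I_j$ with $j\le A+1$, the generator replaces the $j$th letter by a uniformly random neighbor. Lemmas~\ref{lem:doubling} and~\ref{lem:nav} verify both assumptions.

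Group the points into pairs and allocate the $n$ records to the pairs as evenly as possible. By~\eqref{eq:sizes}, each pair gets at most $\lceil1/\eps\rceil\le2/\eps$ records. Independently for each pair $i$, put all its records on a uniformly random one of its two points.

Let $w_i$ be the mass of these records. Let $T_i$ and $T_i'$ be the masses that $\mu_Y$ gives to the chosen and unchosen points, each truncated at $w_i$. Reversing the choice in pair $i$ and applying~\eqref{eq:group} gives $\E T_i\le e^2\E T_i'+e^2n\delta w_i$. Since $\sum_i(T_i+T_i')\le1$,
\[
\E\sum_iT_i\le\frac{e^2+e^2n\delta}{1+e^2}<0.9 .
\]
The total variation distance between $\mu_Y$ and $\mu_D$ is $1-\sum_iT_i$. Distinct points are at distance $\Omega(2^{-A})=\Omega((\eps n)^{-1/k})$, and the lemma follows.
\end{proof}

\subsection{Mazes and Vaults}

Fix an integer $0\le a<A$, to be chosen at the end, and put
\[
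N=2^{ka},\qquad M=2^{k(A-a)},\qquad K=2^{k(A'-a)},\qquad\ell=10H .
\]
A \emph{cell} is a word $\omega\in\Lambda^a$. Its \emph{maze} consists of the $K$ words $\omega0v$ with $v\in\Lambda^{A'-a}$. Its \emph{vault} consists of the $M$ words $\omega1u$ with $u\in\Lambda^{A-a}$. Each maze word has two \emph{pointers}, labeled $0$ and $1$. We assign them as follows, independently in each cell.

\begin{enumerate}[itemsep=2pt]
\item A fixed set of $2M-1$ maze words forms a complete binary tree, in which each internal node points to its children. The root is the \emph{entrance}. The leaves are in a fixed bijection with the vault words.
\item Each vault word receives a sequence of $\ell$ \emph{hidden} maze words. All $M\ell$ of these are drawn uniformly without replacement from outside the tree. The remaining maze words form the \emph{pool}.
\item The \emph{route} $v_1,\dots,v_h$ of a vault word is the path from the entrance to its leaf, followed by its hidden words. For each of the last $\ell$ steps $v_t\to v_{t+1}$, a uniformly random one of the two pointers of $v_t$ leads to $v_{t+1}$. Both pointers of $v_h$ lead to the vault word.
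\item Every remaining pointer leads to an independent uniform element of the pool.
\end{enumerate}

By~\eqref{eq:sizes}, the route length $h=k(A-a)+1+\ell$ lies in $[10H,13H]$. Also $K\ge160HM$, so the pool has at least $K/2$ elements. Each hidden word is the target of exactly one pointer.

We place a maze word $v$ at $\psi(v)$. We place a vault word $u$ with route $v_1,\dots,v_h$ at
\[
x_u=\psi(u)+e_u,\qquad e_u=\chi\sum_{t=1}^ht\,g_{v_t},\qquad\chi=\sqrt\xi\,R_A\,h^{-3/2}.
\]
These points form $\Omega$. The positions of the maze points are not random, and a vault point depends only on its own route.

$\RanAPI$ returns the entrance of a fixed cell. On input $y$ and a scale in $I_j$, the $\VarAPI$ acts as follows.
\begin{itemize}[noitemsep]
\item If $j\le a$, it replaces the $j$th letter of the cell of $y$ by a uniformly random neighbor and returns the entrance of the resulting cell.
\item If $j=a+1$ and $y$ is in a maze, it returns the entrance of that maze or the target of one of the two pointers of $y$, each with probability $\frac13$.
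\item If $a+2\le j\le A+1$ and $y$ is in a vault, it replaces the $j$th letter by a uniformly random neighbor and returns that vault point.
\end{itemize}

\begin{lemma}\label{lem:valid}
There is an absolute constant $c_1>0$ such that, if
\begin{equation}\label{eq:alpha}
2^{-a}\le\alpha:=\frac{c_1}H\sqrt{\frac{2^{-A-A'}}\gamma},
\end{equation}
then every outcome of the construction has diameter at most $1$ and satisfies Assumptions~\ref{asm:dim} and~\ref{asm:con} for every dataset of vault points.
\end{lemma}

\begin{proof}
A pair involving a vault word has level $j\le A+1$, so $\norm{e_u}^2\le\xi R_A^2\le\xi\Gamma_j/2$. The vectors $e_u$ have nonnegative inner products with one another. Moreover, $e_u$ is orthogonal to $\psi(v)$ unless $v$ is on the route of $u$.

Compared with~\eqref{eq:psi}, the perturbations therefore add between $0$ and $\xi\Gamma_j$ to a squared distance at level $j$. For a vault word and the $t$th word of its route, they also subtract $t\vartheta$, where
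\[
\vartheta=2\chi R_{A'+1}=\Theta\big(2^{-A-A'}H^{-2}\big).
\]
Such a pair has level $a+1$, and $h\vartheta\le\sqrt{\xi/h}\,\Gamma_{a+1}\le\beta\Gamma_{a+1}$. Thus \eqref{eq:levels} holds, and Lemma~\ref{lem:doubling} applies.

For contraction, let $x_u$ and $y$ have level $j$. If $j\ne a+1$, then $y$ is not on the route of $u$, and the first or third rule applies. With probability at least $\frac13$, the letter moves toward $u_j$. By Lemma~\ref{lem:nav}, the squared distance then drops by at least $9\xi\Gamma_j\ge\gamma\norm{x_u-y}^2$.

If $j=a+1$, then $y$ is in the maze of the cell of $u$. By~\eqref{eq:psi}, $\norm{x_u-y}^2$ equals a quantity independent of $y$ minus $t\vartheta$. Here $t$ is the position of $y$ on the route of $u$, with $t=0$ off the route. If $t=0$, moving to the entrance gains $\vartheta$. If $0<t<h$, one of the pointers gains $\vartheta$. If $t=h$, the pointers lead to $x_u$ itself. For small enough $c_1$, condition~\eqref{eq:alpha} gives $\vartheta\ge2\gamma\Gamma_{a+1}\ge\gamma\norm{x_u-y}^2$.
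\end{proof}

\subsection{Route Discovery}

Form $D$ by dividing the $n$ records as evenly as possible among the cells, and then among the vault points of each cell. Since $N\le2^{k(A-1)}\le n$, every cell gets at least $n/(2N)$ records. The point $x_u$ gets $t_u\le\lceil n/(NM)\rceil\le2/\eps$ records. Let $D^{-u}$ be the dataset in which these $t_u$ records are moved to the entrance of their cell.

Put $q_0=4Q/N$. For a vault word $u$ of a cell $\omega$, let $E_u$ be the following event of the transcript: $x_u$ is the first point of the vault of $\omega$ to be returned, and by then at most $q_0$ calls have had their input in the maze of $\omega$.

\begin{lemma}\label{lem:route}
When the algorithm is run on $D^{-u}$, we have $\Pr[E_u]\le e\,q_02^{-\ell}$. The probability includes the random construction.
\end{lemma}

\begin{proof}
Condition on the coins of the algorithm and of the API calls, on all other cells, and on all other routes of $\omega$ together with their pointer labels. This fixes $D^{-u}$.

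Let $U$ be the set of maze words of $\omega$ outside the tree and the other routes. The hidden words of $u$ form a uniform sequence of $\ell$ distinct elements of $U$, and the $\ell$ pointer labels leading to them are uniform bits. The pool is the rest of $U$. Call a pointer of this maze \emph{unknown} unless it is fixed by the tree or by another route.

Each call reads at most one pointer. On the event $E_u$, list the targets of the distinct unknown pointers in the order in which they are first read, stopping when the last hidden word of $u$ appears. This gives a sequence $\pi\in U^t$ with $t\le q_0$. No vault point of $\omega$ has yet been returned, so the run up to this moment is a deterministic function of the targets read. In particular, $\pi$ determines which pointers were read.

A hidden word can be obtained only through the unique pointer leading to it, and the algorithm is generator-based. So all $\ell$ pointers leading to the hidden words of $u$ have been read. Tracing backward from the last entry of $\pi$ recovers all these words and all $\ell$ labels.

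A given $\pi$ can thus arise in this way for at most one choice of hidden words and labels. Given that choice, it prescribes $t-\ell$ further pointers, which are independent and uniform on the pool. The probability that $E_u$ occurs with list $\pi$ is therefore at most
\[
\frac{2^{-\ell}}{|U|(|U|-1)\cdots(|U|-\ell+1)}\,(|U|-\ell)^{-(t-\ell)}\le2^{-\ell}(|U|-\ell)^{-t}.
\]
There are $|U|^t$ sequences of length $t$. Summing over $1\le t\le q_0$ gives
\[
\Pr[E_u]\le q_02^{-\ell}\exp\Big(\frac{q_0\ell}{|U|-\ell}\Big).
\]
Finally, $|U|-\ell\ge K/2$ and $NK=2^{kA'}$. By~\eqref{eq:sizes}, the exponent is at most $80HQ/2^{kA'}\le1$.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The definitions of $A$ and $A'$ give $2^{-A}=\Theta((\eps n)^{-1/k})$ and $2^{-A'}=\Omega(H^{-1/2}Q^{-1/k})$. Hence
\[
\alpha=\Omega\big(H^{-5/4}(\gamma^kq)^{-\frac1{2k}}(\eps n)^{-\frac1k}\big).
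\]
In view of Lemma~\ref{lem:base}, it suffices to find an instance with expected error $\Omega(\min\{1,\alpha\})$. Let $a\ge0$ be the least integer with $2^{-a}\le\alpha$. If $a\ge A$, then $\alpha<2^{1-A}$, and Lemma~\ref{lem:base} already provides one. Otherwise use the construction above with this $a$. It is valid by Lemma~\ref{lem:valid}, and $2^{-a}\ge\frac12\min\{1,\alpha\}$.

Run the algorithm on $D$ and fix a cell. For each outcome of the construction, apply~\eqref{eq:group} to $D$ and $D^{-u}$. Then average over the construction and sum over the $M$ vault words of the cell. Using Lemma~\ref{lem:route}, $M\le2^{2H}$ and $q_0\le4\cdot2^H$, we obtain
\[
\Pr\Big[\bigcup_uE_u\Big]\le e^3Mq_02^{-\ell}+e^2\delta\sum_ut_u\le4e^32^{-7H}+\frac{e^2}{100}<\frac14 .
\]
At most $N/4$ mazes receive more than $q_0$ calls. In any other cell, a vault point is returned only if one of the events $E_u$ occurs. So, in expectation, at least $N/2$ vaults never have a point returned.

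Each such vault carries mass at least $1/(2N)$ under $\mu_D$ and contains no output point. By~\eqref{eq:levels}, it is at distance $\Omega(2^{-a})$ from the rest of the domain. The expected error is therefore $\Omega(2^{-a})$ on average over the construction, and hence for some fixed outcome.
\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\begin{proof}
Let $M=\lceil\eps n\rceil$. Draw $\theta_1,\dots,\theta_M$ independently and uniformly from the ball of radius $\frac12$ about the origin of $\R^p$. Divide the records as evenly as possible among the points $x_i=(\theta_i,\frac12)$, so that each gets at most $2/\eps$. Let $\RanAPI$ return the origin. Assumption~\ref{asm:dim} holds because $\R^{p+1}$ has doubling dimension $O(p)$.

Call $\R^p\times\{0\}$ the \emph{floor}. Let $L_i$ be the set of floor points within distance $\varrho=\sqrt{p/(2\lambda)}$ of $(\theta_i,0)$. At a floor point outside $\bigcup_iL_i$, the generator adds centered Gaussian noise of covariance $s^2I_p/p$ to the first $p$ coordinates. Everywhere else it adds centered Gaussian noise of covariance $s^2I_{p+1}/(p+1)$.

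The moment conditions are immediate. The ratio $s^2\norm{x_i-y}^2/\Var U$ is at most $p(1+1/(4\varrho^2))=p+\lambda/2\le\lambda$ in the first case, and equals $p+1\le\lambda$ in the second. A standard Gaussian exceeds $1/\sqrt6$ with probability more than $\frac13$. So \eqref{eq:reach} holds.

Let $E_i$ be the event that some call has its input in $\bigcup_jL_j$, and that the first such input lies in $L_i$. Run the algorithm with the copies of $x_i$ replaced by the origin. Up to the choice of that input, the run coincides with a run against the generator that always stays on the floor. The latter run is independent of $\theta_i$, so each of its inputs lies in $L_i$ with probability at most $(2\varrho)^p$. Thus $\Pr[E_i]\le Q(2p/\lambda)^{p/2}$ on the modified dataset.

By~\eqref{eq:group} and $M\le2\eps n$, on the true dataset
\[
\Pr\Big[\bigcup_iE_i\Big]\le e^2MQ\Big(\frac{2p}\lambda\Big)^{p/2}+e^2n\delta\le\frac{e^2}{20}+\frac{e^2}{100}<\frac12 .
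\]
If no $E_i$ occurs, the whole output lies on the floor and the error is at least $\frac12$. The expected error is therefore at least $\frac14$ for some choice of $\theta_1,\dots,\theta_M$.
\end{proof}

\end{document}
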